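\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem*{remark}{Remark}

\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\L{\mathbb{L}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\V{\mathcal{V}}
\def\eps{\varepsilon}
\def\hN{{\widehat N}}
\def\tN{{\widetilde N}}
\def\hV{\widehat V}
\newcommand{\kl}{\operatorname{kl}}

\title{Sub-Gaussian Oracle Inequalities with Exact Constants for Wavelet Density Estimation by Penalized Comparison to Overfitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the choice of the resolution level of a wavelet density estimator when
its $\L^2$ error must be controlled with probability $1-e^{-x}$, for any
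$1\le x\le n$. We add a sup-norm term to the Penalized Comparison to Overfitting
(PCO) criterion. For every square-integrable density $f$, the resulting
estimator has error at most $\sqrt{R_*}+C\sqrt{\omega_f(x/n)}$. Here $R_*$ is the
risk of the best projection estimator, and $\omega_f(t)\le t\|f\|_\infty$ is the
largest integral of $f^2$ over a set of probability $t$. For bounded $f$, the
squared error is at most $(2+o(1))\|f\|_\infty x/n$ when this term dominates.
Both $\omega_f$ and the constant $2$ are optimal, and the estimator uses no
information on $f$. We deduce the minimax quantiles over Besov balls, with or
without an $\L^\infty$ bound. Finally, we show that an estimator which is not
given $x$ can satisfy a sub-Gaussian oracle inequality up to $x$ of order
$\sqrt n$, and no further.
\end{abstract}

\section{Introduction}

A data-driven choice of a smoothing parameter is usually justified by an oracle
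inequality, which compares the selected estimator with the best member of the
collection. When the inequality holds with probability $1-e^{-x}$, its quality
depends on the leading constant and on the growth of the remainder in $x$. The
benchmark is the Gaussian white noise model with noise variance $v/n$. There,
the error of a projection estimator with risk $R$ is at most
$\sqrt R+\sqrt{2vx/n}$ with probability $1-e^{-x}$.

For projection density estimators, the theory of penalized selection goes back
to Birg\'e and Massart \cite{BM}; see also \cite[Chapter~7]{Massart}, and
Birg\'e \cite{Birge} for unbounded densities. Lerasle \cite{Lerasle} obtained
leading constants tending to one with probability $1-Ce^{-(\ln n)^\gamma/2}$,
when the oracle risk is large enough. Lerasle, Magalh\~aes and Reynaud-Bouret
\cite[Theorem~3.1]{LMRB} treat all confidence levels for bounded densities, with
a leading constant close to one and a remainder of order
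$(1+\|f\|_\infty)x^2/n$. The remainder of Lacour, Massart and Rivoirard
\cite{LMR}, who introduced the PCO method, also grows faster than linearly in
$x$. Linear growth is known for the aggregation of fixed bounded functions
\cite{Bellec}.

Hoang, Nguyen and Nguyen \cite{HNN} recently applied PCO to wavelet projection
estimators $\widehat f_N$. Their Theorem~4.1 states that, for bounded $f$ and
large $n$, with probability at least $1-2n^{-p}$,
\begin{equation}\label{eq:HNN}
\|\widehat f_{\hN}-f\|^2\le C\min_N\Bigl(\|\widehat f_N-f\|^2+\frac{2^N}{n}\Bigr)+C'\,\frac{\ln n}{n}.
\end{equation}
Their penalty constant, and with it $C$, must exceed a multiple of
$p(1+\|f\|_\infty)$. They deduce the rate $n^{-2r/(2r+1)}$ over Besov balls of
densities with a known common bound.

Gaussian deviations are better understood for the estimation of a mean. Catoni
\cite{Catoni} reached the exact Gaussian constant on the real line for known
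variance. Lee and Valiant \cite{LV} did so for unknown variance, by discarding a
total weight $x/3$ of the sample, and they obtained leading constant one in
very high dimension \cite{LV2}. The estimator of Lugosi and Mendelson \cite{LM}
gives, at one fixed level $N$, a squared stochastic error of order
$2^N/n+\|f\|_\infty x/n$, without sharp constants. Robust means were used for
selection in \cite{LO}, and the need to fix the confidence level in advance was
studied in \cite{DLLO}.

In this work, we prove an oracle inequality of the Gaussian form for the choice
of the resolution level. It improves on \eqref{eq:HNN} and on the bounds of
\cite{Lerasle,LMRB} for this collection in three ways.
\begin{itemize}
\item It holds for every $1\le x\le n$ with leading constant one, and for
bounded densities its remainder is linear in $x$.
\item The same estimator attains the exact deviation constant $2\|f\|_\infty$,
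although $\|f\|_\infty$ is unknown.
\item It covers every density in $\L^2$, with a deviation term that matches a
two-point lower bound at each density.
\end{itemize}
We then determine the minimax quantiles, in the sense of \cite{MVS}, over Besov
balls. We also determine the price of not knowing $x$. The estimator of
\cite{HNN}, with any $\lambda>0$, has sub-Gaussian deviations up to a factor
$e^{Cx/\sqrt n}$, and no estimator chosen independently of $x$ avoids a factor
of this form. To our knowledge these results are new. The paper is theoretical,
and the numerical constants in the procedure have not been tuned for practice.

Section~\ref{sec:collection} describes the estimators, the conditions and the
function $\omega_f$. The procedure is defined in Section~\ref{sec:selection},
the results are stated in Section~\ref{sec:results}, and
Section~\ref{sec:proofs} contains their proofs.

\medskip
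\noindent\textbf{Notation.} We write $\|\cdot\|$ for the norm of $\L^2(\R)$. For
a finite signed measure $\mu$, we set $\langle\mu,g\rangle=\int g\,d\mu$ and
denote by $|\mu|$ its total variation. A function is identified with the measure
of which it is the density. Unless stated otherwise, $c$ and $C$ are positive
constants depending only on the scaling function, and a subscript marks any
further dependence.

\section{Wavelet projection estimators}\label{sec:collection}

\subsection{Kernels, estimators and risks}

Let $X_1,\dots,X_n$ be i.i.d.\ with density $f\in\L^2(\R)$, and let $\P_n$ be
their empirical measure. Let $\varphi$ be the scaling function of an orthonormal
multiresolution analysis $(\V_N)$. For $N\ge0$, put
\[
\varphi_{N,k}=2^{N/2}\varphi(2^N\cdot-k),\qquad
K_N(y,z)=\sum_{k\in\Z}\varphi_{N,k}(y)\varphi_{N,k}(z),\qquad
P_N\mu=\int K_N(y,\cdot)\,\mu(dy).
\]
On $\L^2$, $P_N$ is the orthogonal projection onto $\V_N$. We reserve the index
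$-1$ for the null model, so that $\V_{-1}=\{0\}$ and $K_{-1}=0$, and we set
$Q_j=P_j-P_{j-1}$ for $j\ge0$. The projection estimators are
\[
\widehat f_N=P_N\P_n,\qquad N\in\mathcal N=\{-1,0,\dots,N_{\max}\}.
\]
The integer $N_{\max}\ge0$ is arbitrary, and no constant below depends on it.
Write $f_N=P_Nf$ and
\[
b_N=\|f-f_N\|,\qquad d_N=\frac{2^N}{n}\quad(d_{-1}=0),\qquad
\hV_N=\frac1{n^2}\sum_{i=1}^nK_N(X_i,X_i),\qquad V_N=\E\hV_N .
\]
The risks and the oracle risk are
\begin{equation}\label{eq:risk}
R_N=\E\|\widehat f_N-f\|^2=b_N^2+V_N-\frac{\|f_N\|^2}{n},\qquad
R_*=R_*(f)=\min_{N\in\mathcal N}R_N .
\end{equation}

\subsection{Conditions on the scaling function}

The first two conditions are those of \cite{HNN} and are assumed throughout.
\begin{itemize}
\item[\textbf{(A1)}] $\varphi$ vanishes outside $[-A,A]$, where $A\ge1$ is an integer.
\item[\textbf{(A2)}] $|\varphi|\le\Phi_0$.
\end{itemize}
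The next condition is used for the constant $2$, and the last one for Besov
classes. Both hold for the Daubechies wavelets.
\begin{itemize}
\item[\textbf{(A3)}] $\varphi$ is continuous, or $\varphi=\mathbf 1_{[0,1)}$.
\item[\textbf{(S)}] The associated compactly supported wavelet $\psi$ has
$\mathcal S\ge1$ vanishing moments.
\end{itemize}
After a change of sign if necessary, $\int\varphi=1$ and
$\sum_k\varphi(\cdot-k)=1$; see \cite{HKPT}. These identities, the refinement
equations, and the bounds $|g(y)|\le\|g\|_\infty$ for $g\in\V_N$ all hold outside
a single null set, which we discard. Under (A3) they hold everywhere.

\begin{lem}\label{lem:kernel}
Let $C_\varphi=(2A+1)\Phi_0^2$ and $C_K=(2A+1)\Phi_0\|\varphi\|_1$. For $N\ge0$,
\[
\frac{2^N}{2A+1}\le K_N(y,y)\le C_\varphi2^N,\qquad
1=\int K_N(y,z)\,dz\le\int|K_N(y,z)|\,dz\le C_K,
\]
and $K_N(y,z)=0$ if $|y-z|>2A2^{-N}$. Consequently
$cd_N\le\hV_N,V_N\le C_\varphi d_N$ and $\|P_Ng\|_\infty\le C_K\|g\|_\infty$.
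Moreover, $\|g\|_\infty^2\le C_\varphi2^N\|g\|^2$ for $g\in\V_N$.
\end{lem}

\begin{proof}
At most $2A+1$ of the numbers $\varphi(2^Ny-k)$ are nonzero. They are bounded by
$\Phi_0$ and sum to one. The bounds follow from this and the Cauchy--Schwarz
inequality.
\end{proof}

\subsection{The deviation function and Besov classes}

For $0<t\le1$, define
\[
\omega_f(t)=\sup\Bigl\{\int_Sf^2:\ \int_Sf\le t\Bigr\}.
\]
For $0<r<\mathcal S$ and $1\le q\le\infty$, let $\|f\|_{B^r_{2,q}}$ be the
$\ell_q$ norm of $(2^{jr}\|Q_jf\|)_{j\ge0}$, which is equivalent to the norm
used in \cite{HNN}. Let $\mathcal D_{r,q}(L,U)$ be the set of densities with
$\|f\|_{B^r_{2,q}}\le L$ and $\|f\|_\infty\le U$. We allow $U=\infty$. Put
\[
\Omega(t)=\begin{cases}
t&\text{if }U<\infty\text{ or }r>1/2,\\
t\,\{\ln(e/t)\}^{1-1/q}&\text{if }U=\infty\text{ and }r=1/2,\\
t^{4r/(2r+1)}&\text{if }U=\infty\text{ and }r<1/2.
\end{cases}
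\]

\begin{lem}\label{lem:omega}
Let $0<t\le1$ and $\omega=\omega_f(t)$.
\begin{itemize}
\item[(i)] $t\|f\|^2\le\omega\le t\|f\|_\infty$.
\item[(ii)] With $h=400\,\omega/t$, one has $\int_{f>h}f^2\le\omega$ and
$\int_{f>h}f\le t/400$.
\item[(iii)] If $f\in\mathcal D_{r,q}(L,U)$, then $\omega\le C_{r,q,L,U}\,\Omega(t)$.
\end{itemize}
\end{lem}

\begin{proof}
For the lower bound in (i), take a set of probability $t$ on which $f$ is
largest. The upper bound is clear.

The set $\{f>\omega/t\}$ has probability at most $t$, since otherwise a subset
of probability $t$ would contradict the definition of $\omega$. Hence
$h\int_{f>h}f\le\int_{f>h}f^2\le\omega$, which is (ii).

If $\int_Sf\le t$, then $\int_Sf^2\le t\|f_N\|_\infty+b_N(\int_Sf^2)^{1/2}$.
Therefore, for every $N\ge0$,
\[
\omega\le2t\|f_N\|_\infty+b_N^2\le Ct\sum_{j=0}^N2^{j/2}\|Q_jf\|+C_rL^22^{-2Nr}.
\]
Up to a constant, the sum is at most $1$, $(N+1)^{1-1/q}$ or $2^{N(1/2-r)}$,
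according as $r>1/2$, $r=1/2$ or $r<1/2$. The choice $2^N\asymp t^{-2/(2r+1)}$
gives (iii) for $U=\infty$. For $U<\infty$, use (i).
\end{proof}

\section{Choice of the resolution level by a modified PCO criterion}\label{sec:selection}

The rule of \cite{HNN} selects
\begin{equation}\label{eq:oldPCO}
\hN_\lambda\in\operatorname*{arg\,min}_{0\le N\le N_{\max}}
\bigl\{\|\widehat f_{N_{\max}}-\widehat f_N\|^2+(\lambda+1)C_\varphi d_N\bigr\}.
\end{equation}
Its weakness at high confidence comes from clusters. If $k$ observations happen
to fall in one interval of length $2^{-N}$, they create a peak of squared norm
about $d_Nk^2/n$. This outweighs the penalty once $k$ is much larger than
$\sqrt n$. Bernstein's inequality for a fixed function $g$ accounts for clusters
through its term $x\|g\|_\infty/(3n)$. That term does not involve $f$, so it can
be included in the penalty.

Fix $1\le x\le n$, and define
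\[
\tau=\frac{x+6\sqrt x}{n},\qquad
\Gamma(g)=\|\widehat f_{N_{\max}}-g\|^2+\frac{2\tau}{3}\|g\|_\infty .
\]
We first select a level:
\begin{equation}\label{eq:step1}
T_N=\operatorname*{arg\,min}_{g\in\V_N}\Gamma(g),\qquad
\hN\in\operatorname*{arg\,min}_{N\in\mathcal N}\bigl\{\Gamma(T_N)+2\hV_N\bigr\}.
\end{equation}
The term $2\hV_N$ is the usual estimate of the optimal penalty \cite{LMRB}.

On a rare sample, this rule may select a useless level whose variance is
comparable to $\|f\|_\infty x/n$, which would spoil the constant $2$. We
therefore accept $\hN$ only when its variance is well above that scale:
\begin{equation}\label{eq:step2}
\tN=\begin{cases}\hN&\text{if }\hV_{\hN}>(100\,C_K)^2\,\tau\,\|T_{\hN}\|_\infty,\\
-1&\text{otherwise.}\end{cases}
\end{equation}
The levels above $\tN$ are shrunk by a group penalty \cite{YL}. The final
estimator is
\begin{equation}\label{eq:step3}
\widetilde f_x=\operatorname*{arg\,min}_{g\in\V_{N_{\max}}}
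\Bigl\{\Gamma(g)+4\sum_{\tN<j\le N_{\max}}\hV_j^{1/2}\,\|Q_jg\|\Bigr\}.
\end{equation}
The functionals minimized over $g$ are continuous and strongly convex, so $T_N$
and $\widetilde f_x$ exist and are unique. Once the collection is fixed, $x$ is
the only input.

\begin{remark}
For the Haar basis and $\tau\le3$, one has $T_N=\min(\widehat f_N,H)$, where $H$
solves $\int(\widehat f_N-H)_+=\tau/3$. Thus the weight of about $x/3$
observations is cut from the top of the histogram. The same amount appears in
the estimator of a real mean in \cite{LV}.
\end{remark}

\section{Main results}\label{sec:results}

\begin{thm}[Oracle inequality]\label{thm:oracle}
Let $f\in\L^2(\R)$ be a density and let $1\le x\le n$. With probability at least
$1-e^{-x}$,
\begin{equation}\label{eq:main1}
\|\widetilde f_x-f\|\le\sqrt{R_*}+C\sqrt{\omega_f(x/n)} .
\end{equation}
If moreover \emph{(A3)} holds and $f$ is bounded, then on the same event, for
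every $\eps\in(0,1)$ and every $0\le N\le N_{\max}-C_\eps$,
\begin{equation}\label{eq:main2}
\|\widetilde f_x-f\|^2\le(2+\eps)\,\frac{\|f\|_\infty\,x}{n}
+C_\eps\Bigl(R_N+\frac{\|f\|_\infty}{n}\Bigr).
\end{equation}
The constant $C$ depends only on $\varphi$, and $C_\eps$ only on $\varphi$ and $\eps$.
\end{thm}

For bounded $f$, inequality \eqref{eq:main1} gives, simultaneously for all
$\eps\in(0,1)$,
\[
\|\widetilde f_x-f\|^2\le(1+\eps)R_*+\frac{C\|f\|_\infty\,x}{\eps\,n}.
\]
Since $R_N\le\|\widehat f_N-f\|^2+C_\varphi2^N/n$, the choice $x=p\ln n$ yields
\eqref{eq:HNN} for $\widetilde f_x$, with a leading constant free of $p$ and
$f$. The squared error remains at most $(1+o(1))R_*$ as long as $x=o(nR_*)$,
whereas a quadratic remainder requires $x=o(\sqrt{nR_*})$. For much larger $x$,
inequality \eqref{eq:main2} applies. We claim no exact constant in the
intermediate range $x\asymp nR_*$.

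\begin{remark}
The procedure also tolerates outliers. Assume \emph{(A3)}, and suppose that $m$
observations are replaced by values which may depend on the whole sample, where
$8m\le x-1$ and $m\le cn$. Then \eqref{eq:main1} and \eqref{eq:main2} hold with
probability at least $1-e^{-(x-8m)}$. This is proved at the end of
Section~\ref{sec:proof-oracle}.
\end{remark}

Both deviation terms are necessary, even when the density is known to be one of
two given perturbations of $f$.

\begin{proposition}\label{prop:lower}
Let $f\in\L^2(\R)$ be a density and let $2\le x\le n$. There are densities
$f_+,f_-$ with $|f_\pm-f|\le f/20$ such that every estimator $\widehat f$ satisfies
\[
\max_\pm\,\P_{f_\pm}\bigl(\|\widehat f-f_\pm\|^2\ge\omega_f(x/n)/800\bigr)>e^{-x}.
\]
If $f$ is bounded, $\eps>0$, $x\to\infty$ and $x/n\to0$, then for large $n$ the
same holds with $(2-\eps)\|f\|_\infty x/n$ in place of $\omega_f(x/n)/800$.
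\end{proposition}

We turn to rates of convergence. The worst-case quantile of an estimator is
\[
\mathcal Q_x(\widehat f)=\inf\Bigl\{s:\ \sup_{f\in\mathcal D_{r,q}(L,U)}
\P_f\bigl(\|\widehat f-f\|^2>s\bigr)\le e^{-x}\Bigr\}.
\]

\begin{thm}[Minimax quantiles]\label{thm:rate}
Assume \emph{(S)} and $N_{\max}\ge\lfloor\log_2(n/(\ln n)^2)\rfloor$. Let
$0<r<\mathcal S$, $1\le q\le\infty$, $L>0$ and $0<U\le\infty$. Uniformly in
$2\le x\le n$,
\[
\mathcal Q_x(\widetilde f_x)\asymp\inf_{\widehat f}\mathcal Q_x(\widehat f)
\asymp n^{-\frac{2r}{2r+1}}+\Omega(x/n),
\]
with constants depending on $r,q,L,U$ and $\varphi$. Suppose in addition that
\emph{(A3)} holds, $U<\infty$ and $L\ge L_0(r,q,U,\varphi)$. If
$x/n^{1/(2r+1)}\to\infty$ and $x/n\to0$, then
\[
\mathcal Q_x(\widetilde f_x)\sim\inf_{\widehat f}\mathcal Q_x(\widehat f)\sim\frac{2Ux}{n}.
\]
\end{thm}

The estimator thus adapts to $U$ as well as to $r$, $q$ and $L$. The theorem
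also shows when the assumption $U<\infty$ of \cite{HNN} matters. For $r<1/2$, it
has no effect on the order of the quantiles while $x\le\sqrt n$, and it improves
them when $\sqrt n\ll x\ll n$.

The last result explains why our estimator depends on $x$.

\begin{thm}[Unknown confidence level]\label{thm:free}
\leavevmode
\begin{itemize}
\item[(i)] Let $\lambda>0$ and let $\hN_\lambda$ be given by \eqref{eq:oldPCO}.
For every density $f\in\L^2(\R)$ and every $1\le x\le n$, with probability at
least $1-e^{-x}$,
\[
\|\widehat f_{\hN_\lambda}-f\|^2\le C_\lambda\min_{0\le N\le N_{\max}}(b_N^2+d_N)
+C_\lambda\,e^{C_\lambda x/\sqrt n}\,\omega_f(x/n).
\]
\item[(ii)] Let $\kappa\ge1$, and let $\widehat f$ be any estimator such that,
for every bounded density $f$,
\[
\P_f\Bigl(\|\widehat f-f\|^2\le\kappa\bigl(R_*(f)+\|f\|_\infty/\sqrt n\bigr)\Bigr)\ge\frac12 .
\]
Let $f^\circ=\mathbf 1_{[0,1)}$. If $C_\kappa\sqrt n\le x\le n$ and
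$2^{N_{\max}}\ge C_\kappa\sqrt n$, then
\[
\P_{f^\circ}\Bigl(\|\widehat f-f^\circ\|^2\ge
c_\kappa\min\Bigl\{\frac{e^{c_\kappa x/\sqrt n}}{\sqrt n},\frac{2^{N_{\max}}}{n}\Bigr\}\Bigr)\ge e^{-x}.
\]
\end{itemize}
\end{thm}

Part (i) extends \eqref{eq:HNN}, for the estimator of \cite{HNN} itself, from
$x=p\ln n$ to $x$ of order $\sqrt n$. It includes the value $\lambda=0.9$ used in
the simulations of that paper. Part (ii) shows that this range cannot be
enlarged. For example, take $N_{\max}$ as in \cite{HNN} and
$x=C_\kappa\sqrt n\ln n$. At the uniform density, every estimator covered by
(ii) has squared error at least $c_\kappa(\ln n)^{-2}$ with probability at least
$e^{-x}$. At the same confidence level, $\widetilde f_x$ has squared error
$O(n^{-1/2}\ln n)$.

\section{Proofs}\label{sec:proofs}

To bound the probability of an event, we condition on it, as in Marton's
argument \cite{Marton}. We show that the conditioned empirical measure is the
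sum of a function close to $f$ in entropy, a noise of the usual size, and
$O(x)$ outliers. The view of a rare sample as a contaminated typical one also
underlies \cite{DKP}. Given this decomposition, the upper bounds are
deterministic. We state it first, derive two lemmas from it, and prove it in
Section~\ref{sec:proof-decomp}.

Put $\kl(p,f)=p\ln(p/f)-p+f$ and $\sigma=\|f\|/\sqrt n$. For a signed measure
$M$ and $a>1$, put
\[
Y_j=\bigl(\|P_jM\|-\hV_j^{1/2}\bigr)_+,\qquad
\Xi_a=\sum_{j\ge0}\bigl(\|P_jM\|-a\hV_j^{1/2}\bigr)_+ .
\]

\begin{proposition}\label{prop:decomp}
Let $x\ge1$, $\gamma\ge5$ and $B=e^\gamma$, and let $E$ be a set of samples with
$\P(E)\ge e^{-x}$. There is a probability space, with probability $\P'$ and
expectation $\E'$, on which the sample has law $\P(\cdot\mid E)$ and
\[
\P_n=p+M+W .
\]
Here $p$ is a random function with $0\le p\le Bf$, and $M,W$ are random signed
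measures with the following properties.
\begin{itemize}
\item[(a)] With $\P'$-probability at least $3/4$,
\[
\int\kl(p,f)+(\gamma-1)|W|\le\frac{x+2\sqrt{(\gamma+2)x}}{n}.
\]
\item[(b)] For every fixed bounded function $g$,
\[
\E'\langle M,g\rangle^2\le\frac Bn\int fg^2,\qquad
\E'\langle M,g\rangle^4\le CB^2\Bigl\{\Bigl(\frac1n\int fg^2\Bigr)^2+\frac1{n^3}\int fg^4\Bigr\}.
\]
\item[(c)] For every $j\ge0$,
\[
\E'Y_j^2\le CB^2\min(\sigma^2,d_j),\qquad
\E'\bigl(\hV_j-C_\varphi d_j|W|-\|P_jM\|^2\bigr)_+\le CB\sigma\sqrt{d_j}.
\]
\item[(d)] $\E'\Xi_a\le C_aB^2\sigma$ for every $a>1$.
\end{itemize}
\end{proposition}

From now on, let $t=x/n$, $\delta^2=\omega_f(t)$ and $h=400\delta^2/t$. Let
$\bar R_N=b_N^2+V_N$, let $N_*$ minimize $\bar R_N$ over $\mathcal N$, and put
$\bar R=\bar R_{N_*}$ and $\rho^2=\bar R+\delta^2$. By \eqref{eq:risk},
Lemma~\ref{lem:omega} and the presence of the null model,
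\begin{equation}\label{eq:scales}
t\le\tau\le7t,\qquad\sigma\le\delta\le\rho,\qquad
\bar R\le\min(R_*+\sigma^2,\|f\|^2),\qquad t\rho^2\le2\delta^2 .
\end{equation}
Let $Z_j=|\langle M,Q_jf\rangle|/\|Q_jf\|$, with $Z_j=0$ if $Q_jf=0$.

We have $\kl(p,f)\ge(\sqrt p-\sqrt f)^2$ and
$|p-f|\le2\sqrt f\,|\sqrt p-\sqrt f|+(\sqrt p-\sqrt f)^2$. Hence, if
$\int\kl(p,f)\le\tau$, every bounded function $z$ satisfies
\begin{equation}\label{eq:hellinger}
|\langle p-f,z\rangle|\le2\Bigl(\tau\int fz^2\Bigr)^{1/2}+\tau\|z\|_\infty .
\end{equation}

\begin{lem}\label{lem:regular}
Fix $C_0\ge1$ and let $\mathcal J=\{0\le j\le N_{\max}:d_j\le C_0\rho^2\}$. Every
set $E$ with $\P(E)\ge e^{-x}$ contains a sample with a decomposition
$\P_n=p+M+W$ such that:
\begin{itemize}
\item[(R1)] $\int\kl(p,f)+4|W|\le\tau$.
\item[(R2)] $\Xi_{5/4}\le C\sigma$. In particular,
$\|P_jM\|\le\frac54\hV_j^{1/2}+C\sigma$ for all $j$.
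\item[(R3)] There is $\xi\in\V_{N_*}$ with $\langle M,\xi\rangle=\|\xi\|^2$,
$\tau\|\xi\|_\infty\le C\rho\delta$ and
$2\hV_{N_*}-\|\xi\|^2\le V_{N_*}+C\rho\delta$.
\item[(R4)] $\displaystyle\sum_{j\in\mathcal J}\bigl\{|\hV_j-V_j|+\sqrt{d_j}\,(Y_j+Z_j)\bigr\}
+\Bigl\{\sum_{j\in\mathcal J}(Y_j+Z_j)\Bigr\}^2\le C'\rho\delta$.
\end{itemize}
The constant $C'$ depends on $C_0$, but $C$ does not.
\end{lem}

\begin{proof}
Apply Proposition~\ref{prop:decomp} with $\gamma=5$. Property (R1) holds with
probability at least $3/4$. Below we bound the expectations of seven nonnegative
random variables. By Markov's inequality, with positive probability (R1) holds
and each of them is at most $20$ times its expectation. We take such an outcome.
The first variable is $\Xi_{5/4}$, which gives (R2).

Let $k_j(y)=K_j(y,y)$. By (R1) and \eqref{eq:hellinger}, and then by (b),
\[
|\hV_j-V_j|\le\frac{|\langle M,k_j\rangle|}{n}+Cd_j\sqrt t,\qquad
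\E'\frac{|\langle M,k_j\rangle|}{n}\le\frac{Cd_j}{\sqrt n}\le Cd_j\sqrt t .
\]
We use this at $j=N_*$, and also summed over $\mathcal J$. Since
$\rho^2\sqrt t\le2\rho\delta$, we obtain $|\hV_{N_*}-V_{N_*}|\le C\rho\delta$ and
$\sum_{\mathcal J}|\hV_j-V_j|\le C'\rho\delta$.

If $N_*=-1$, take $\xi=0$. Otherwise let $d=d_{N_*}$, which is at most
$C\min(\rho^2,\|f\|^2)$, and set
\[
m_k=\langle M,\varphi_{N_*,k}\rangle,\qquad
\xi=\sum_km_k\,\mathbf 1\bigl\{2^{N_*/2}|m_k|\le\rho\delta/t\bigr\}\,\varphi_{N_*,k}.
\]
The first two claims of (R3) are clear. Jensen's inequality gives
$\sum_k(\int f\varphi_{N_*,k}^2)^2\le\int f^2k_{N_*}\le C_\varphi2^{N_*}\|f\|^2$.
Hence, by (b),
\[
\E'\bigl(\|P_{N_*}M\|^2-\|\xi\|^2\bigr)
\le\frac{t^22^{N_*}}{\rho^2\delta^2}\sum_k\E'm_k^4
\le\frac{Ct^2(d^2\|f\|^2+d^3)}{\rho^2\delta^2}\le Ctd\le C\delta^2 .
\]
The second bound of (c), together with (R1), gives
$\|P_{N_*}M\|^2\ge\hV_{N_*}-C\rho\delta$. This proves (R3).

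For a unit vector $u\in\V_j$, Lemmas~\ref{lem:kernel} and~\ref{lem:omega} show
that $\int fu^2\le\min(C_\varphi2^j,\,h+tC_\varphi2^j)$. By (b) and (c), for
$j\in\mathcal J$,
\[
\E'(Y_j+Z_j)\le C'\min(\sqrt{d_j},\delta)\le C'd_j^{1/4}\delta^{1/2}.
\]
Summing geometric series, $\E'\sum_{\mathcal J}\sqrt{d_j}(Y_j+Z_j)\le C'\rho\delta$
and $\E'\sum_{\mathcal J}(Y_j+Z_j)\le C'\sqrt{\rho\delta}$. This proves (R4).
\end{proof}

The next lemma shows that the sup-norm penalty absorbs the non-Gaussian part of
\[
\Delta=p+W-f .
\]
Its second part produces the constant $2$.

\begin{lem}\label{lem:drift}
Assume \emph{(R1)}.
\begin{itemize}
\item[(i)] For every $u\in\V_{N_{\max}}$,
$\ \langle\Delta,u\rangle\le C\delta\|u\|+\frac3{10}\tau\|u\|_\infty$.
\item[(ii)] Let $U=\|f\|_\infty<\infty$ and $\eps\in(0,1)$. If
$T,g\in\V_{N_{\max}}$ and $-\eps U\le g\le(1+\eps)U$, then
\[
2\langle\Delta,T-g\rangle+\frac{2\tau}3\bigl(\|g\|_\infty-\|T\|_\infty\bigr)
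\le(2+5\eps)U\tau+\frac{\|T-g\|^2}{1+\eps}+\frac{C}{\eps^2}\|f-g\|^2 .
\]
\end{itemize}
\end{lem}

\begin{proof}
Let $\Lambda(z)=e^z-1-z$. Young's inequality reads
$z(p-f)\le\kl(p,f)+f\Lambda(z)$. With (R1), it gives
\begin{equation}\label{eq:young}
\langle\Delta,u\rangle\le\theta\tau+\int\theta f\Lambda(u/\theta)
\qquad\text{for every positive }\theta\ge\|u\|_\infty/4 .
\end{equation}

(i) For $|z|\le4$ we have $\Lambda(z)\le\min(4z^2,50)$. Split the integral
according to whether $f\le h$ or $f>h$. By Lemma~\ref{lem:omega}(ii), the right
side of \eqref{eq:young} is at most $\frac98\theta\tau+4h\|u\|^2/\theta$. Now
take $\theta=\|u\|_\infty/4+\|u\|\sqrt{h/\tau}$, and note that $9/32<3/10$.

(ii) The function $z^2/2-(1-z/3)\Lambda(z)$ and its derivative vanish at $0$,
and its second derivative is $(1-e^z+ze^z)/3\ge0$. Therefore
\[
\Lambda(z)\le\frac{z^2}{2(1-z/3)}\qquad\text{for all real }z<3 .
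\]
Put $u=T-g$, $H=\|T\|_\infty$ and $\theta=H/3+(2/3+2\eps)U$. Then $u<3\theta$ and
$|u|\le4\theta$. Let $S=\{f-g>\eps U\}$. Outside $S$,
\[
\theta-u/3\ge(2/3+2\eps)U+g/3\ge(1+\eps)f,
\qquad\text{so}\qquad\theta f\Lambda(u/\theta)\le\frac{u^2}{2(1+\eps)} .
\]
On $S$ we have $\theta f\Lambda(u/\theta)\le u^2/4+CU^2$. If $\theta\ge8U$, this
follows from $\Lambda(z)\le2z^2$ for $z\le3$. If $\theta<8U$, it follows from
$\Lambda(z)\le e^3+|z|$ for $z\le3$. The measure of $S$ is at most
$\|f-g\|^2/(\eps U)^2$. Finally, $H$ cancels in
\[
2\theta\tau+\frac{2\tau}3\bigl((1+\eps)U-H\bigr)\le(2+5\eps)U\tau .
\]
Inserting these bounds in \eqref{eq:young} proves (ii).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:decomp}}\label{sec:proof-decomp}

Let the sample have law $\P(\cdot\mid E)$, and let $\nu_i$ be the conditional
density of $X_i$ given $X_1,\dots,X_{i-1}$. Let $\zeta_1,\dots,\zeta_n$ be
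i.i.d.\ uniform on $[0,1]$ and independent of the sample. Define
\[
p_i=\min(\nu_i,Bf),\qquad I_i=\mathbf 1\{\zeta_i\nu_i(X_i)\le p_i(X_i)\},
\]
\[
p=\frac1n\sum_ip_i,\qquad M=\frac1n\sum_i(I_i\delta_{X_i}-p_i),\qquad
W=\frac1n\sum_i(1-I_i)\delta_{X_i},
\]
where $\delta_{X_i}$ is the Dirac mass. Write $\E'_i$ for the expectation given
$(X_l,\zeta_l)_{l<i}$. Then $\E'_i[I_ig(X_i)]=\int p_ig$, so $M$ is a sum of
martingale differences.

\medskip\noindent\emph{Proof of (a).} Put
\[
\pi_i=1-\int p_i,\qquad\ell_i=\ln\frac{p_i}{f}(X_i),\qquad
s_i=\int\kl(p_i,f)+(\gamma-1)(1-I_i).
\]
Almost surely $\prod_i(\nu_i/f)(X_i)=1/\P(E)$, so $\sum_i\ell_i\le x$. On
$\{I_i=0\}$ we have $\ell_i=\gamma$. Hence
\[
\E'_i\ell_i=\int p_i\ln\frac{p_i}f+\gamma\pi_i=\int\kl(p_i,f)+(\gamma-1)\pi_i=\E'_is_i .
\]
Thus $\sum_i(s_i-\ell_i)$ is a martingale sum, and $\E'\sum_is_i\le x$.

For $0\le z\le B$ we have $z\ln^2z\le(\gamma+2)(z\ln z-z+1)$. Indeed, the right
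side minus the left side vanishes at $1$ and has derivative
$(\gamma-\ln z)\ln z$. The conditional variance of $s_i-\ell_i$ is therefore at most
\[
\E'_i\bigl(\ell_i-(\gamma-1)(1-I_i)\bigr)^2=\int p_i\ln^2\frac{p_i}f+\pi_i
\le(\gamma+2)\E'_is_i .
\]
By Chebyshev's inequality, $\sum_is_i\le x+2\sqrt{(\gamma+2)x}$ with probability
at least $3/4$. Since $\kl(\cdot,f)$ is convex, (a) follows.

\medskip\noindent\emph{Proof of (b).} The first bound follows from the
orthogonality of martingale differences and $p_i\le Bf$. The second follows from
Rosenthal's inequality for martingale differences $D_i$ \cite{Burkholder}:
\[
\E'\Bigl(\sum_iD_i\Bigr)^4\le C\,\E'\Bigl(\sum_i\E'_iD_i^2\Bigr)^2+C\sum_i\E'D_i^4 .
\]

\medskip\noindent\emph{Proof of (c).} Let $g_i=I_iK_j(X_i,\cdot)-P_jp_i$ and
$S_i=g_1+\dots+g_i$. Then $\|P_jM\|^2=F+G$, where
\[
F=\frac1{n^2}\sum_i\|g_i\|^2,\qquad G=\frac2{n^2}\sum_i\langle g_i,S_{i-1}\rangle .
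\]
Let $V'=n^{-2}\sum_iI_iK_j(X_i,X_i)$, so that
$\hV_j-C_\varphi d_j|W|\le V'\le\hV_j$. Since $\|P_jp_i\|\le B\|f\|$, Minkowski's
inequality gives $|\sqrt F-\sqrt{V'}|\le B\sigma$.

The terms of $G$ are martingale differences, and
\[
\E'\langle g_i,S_{i-1}\rangle^2\le B\int f\,\E'S_{i-1}^2
\le nB^2\iint K_j(y,z)^2f(y)f(z)\,dy\,dz\le nB^2C_\varphi2^j\|f\|^2 .
\]
The last step uses $2f(y)f(z)\le f(y)^2+f(z)^2$ and $\int K_j(y,z)^2dz=K_j(y,y)$.
Hence $\E'G^2\le CB^2d_j\sigma^2$. We now have
\[
Y_j\le B\sigma+\frac{|G|}{\hV_j^{1/2}},\qquad
\|P_jM\|^2\ge V'-2B\sigma\sqrt{V'}-|G| .
\]
Also $\E'Y_j^2\le\E'\|P_jM\|^2\le BC_\varphi d_j$ by (b). Together these prove (c).

\medskip\noindent\emph{Proof of (d).} The $j$th term of $\Xi_a$ is at most
$(Y_j-c_a\sqrt{d_j})_+\le Y_j^2/(c_a\sqrt{d_j})$. It remains to use (c) and
$\sum_{j\ge0}\min(\sigma^2,d_j)/\sqrt{d_j}\le C\sigma$. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}\label{sec:proof-oracle}

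We show that both inequalities hold for every sample satisfying (R1)--(R4), with
a constant $C_0$ fixed in Step~1. By Lemma~\ref{lem:regular}, the set of samples
on which one of them fails then has probability less than $e^{-x}$.

Write $T=T_{\hN}$, $H=\|T\|_\infty$ and $\mu=\|P_{\hN}M\|$. For
$g\in\V_{N_{\max}}$, up to a term that does not depend on $g$,
\begin{equation}\label{eq:Gamma}
\Gamma(g)=\|g-f\|^2-2\langle M+\Delta,g\rangle+\frac{2\tau}3\|g\|_\infty .
\end{equation}
Let $g_N=P_N\min(f,h)$. By Lemmas~\ref{lem:kernel} and~\ref{lem:omega},
\begin{equation}\label{eq:gN}
\|g_N-f_N\|\le\delta,\qquad\tau\|g_N\|_\infty\le C\delta^2 .
\end{equation}

\medskip\noindent\textbf{Step 1: the level $\hN$ is nearly optimal.} We prove that
\begin{equation}\label{eq:near}
\bar R_{\hN}\le\bar R+C\rho\delta,\qquad\tau H\le C\rho\delta,\qquad
\mu^2\le V_{\hN}+C\rho\delta .
\end{equation}
Take $g=g_{N_*}+\xi$. By (R2) and (R3), $\|\xi\|\le\|P_{N_*}M\|\le C\rho$. With
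\eqref{eq:gN}, we get $\|g-f\|\le C\rho$, $\tau\|g\|_\infty\le C\rho\delta$ and
\begin{align*}
\|g-f\|^2-2\langle M,g-f_{N_*}\rangle+2\hV_{N_*}
&\le b_{N_*}^2-\|\xi\|^2+2\hV_{N_*}+C\rho\delta\\
&\le\bar R+C\rho\delta .
\end{align*}
Let $\ell=\|T-f\|$ and $s=\|T-f_{\hN}\|$, so that $\ell^2=b_{\hN}^2+s^2$.
Lemma~\ref{lem:drift}(i) gives
\[
2\langle\Delta,T-g\rangle\le\tfrac35\tau H+C\delta(\rho+\ell).
\]
By \eqref{eq:step1}, $\Gamma(T)+2\hV_{\hN}\le\Gamma(g)+2\hV_{N_*}$. Using
\eqref{eq:Gamma}, we obtain
\begin{equation}\label{eq:basic}
b_{\hN}^2+s^2-2\mu s+2\hV_{\hN}+\frac{\tau H}{15}
\le\bar R+2\langle M,f_{\hN}-f_{N_*}\rangle+C\delta(\rho+\ell).
\end{equation}

We first draw a rough conclusion. The inner product in \eqref{eq:basic} is at
most $\mu b_{N_*}$ if $\hN\ge N_*$, and at most $\|P_{N_*}M\|b_{\hN}$ otherwise.
In both cases it is at most $C\rho(\mu+\ell)$. By (R2),
$\mu\le\frac54\hV_{\hN}^{1/2}+C\delta$. The quadratic form $s^2-\frac52sv+2v^2$
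is positive definite, so
\[
c\,(\ell^2+\hV_{\hN})\le C\rho\,\bigl(\rho+\ell+\hV_{\hN}^{1/2}\bigr).
\]
Hence $\ell^2+d_{\hN}\le C\rho^2$. Property (R4) has not been used so far. We may
therefore fix $C_0$, depending only on $\varphi$, such that
$\max(d_{\hN},d_{N_*})\le C_0\rho^2$.

Now (R4) gives $|\hV_{\hN}-V_{\hN}|\le C\rho\delta$ and
$\mu^2\le V_{\hN}+C\rho\delta$. Let $\mathcal E=\bar R_{\hN}-\bar R\ge0$. Since
$s^2-2\mu s\ge-\mu^2$, inequality \eqref{eq:basic} yields
\[
\mathcal E+\frac{\tau H}{15}\le2|\langle M,f_{\hN}-f_{N_*}\rangle|+C\rho\delta .
\]
Let $N=\min(\hN,N_*)$. For $N<j\le N_{\max}$,
\[
\|Q_jf\|^2\le b_N^2-b_j^2\le\bar R_N-\bar R_j+V_j\le\mathcal E+V_j .
\]
By (R4) again,
\[
|\langle M,f_{\hN}-f_{N_*}\rangle|\le\sum_{j\in\mathcal J}\bigl(\sqrt{\mathcal E}+\sqrt{V_j}\bigr)Z_j
\le C\sqrt{\mathcal E\rho\delta}+C\rho\delta .
\]
Thus $\mathcal E+\tau H\le C\rho\delta$, and \eqref{eq:near} is proved.

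\medskip\noindent\textbf{Step 2: proof of \eqref{eq:main1}.} Let
$\tN\le N\le N_{\max}$, $g\in\V_N$ and $u=\widetilde f_x-g$. By strong convexity,
the functional in \eqref{eq:step3} at $g$ exceeds its minimum by at least
$\|u\|^2$. For $j>N$ we have $Q_jg=0$, and
\[
2\langle M,Q_ju\rangle-4\hV_j^{1/2}\|Q_j\widetilde f_x\|
\le2\bigl(\|P_jM\|-\tfrac54\hV_j^{1/2}\bigr)_+\|u\| .
\]
For $\tN<j\le N$ we use $\|Q_jg\|-\|Q_j\widetilde f_x\|\le\|u\|$. With
\eqref{eq:Gamma}, this gives
\begin{equation}\label{eq:convex}
\|\widetilde f_x-f\|^2+\|u\|^2\le\|g-f\|^2+2D_N\|u\|+2\langle\Delta,u\rangle
+\frac{2\tau}3\bigl(\|g\|_\infty-\|\widetilde f_x\|_\infty\bigr),
\end{equation}
where
\[
D_N=\|P_NM\|+\Xi_{5/4}+2\sum_{\tN<j\le N}\hV_j^{1/2}\le C\bigl(\sqrt{d_N}+\sigma\bigr).
\]
Take $N=\hN$ and $g=g_{\hN}$. By \eqref{eq:gN} and Lemma~\ref{lem:drift}(i),
\[
\|\widetilde f_x-f\|^2\le b_{\hN}^2+(D_{\hN}+C\delta)^2+C\delta^2 .
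\]
If $\tN=\hN$, then $D_{\hN}\le\mu+C\delta$. Otherwise \eqref{eq:step2} and
\eqref{eq:near} give $d_{\hN}\le C\tau H\le C\rho\delta$, so that
$D_{\hN}^2\le C\rho\delta$. In both cases, \eqref{eq:near} and \eqref{eq:scales} yield
\[
\|\widetilde f_x-f\|^2\le\bar R+C\rho\delta\le\bigl(\sqrt{R_*}+C\delta\bigr)^2 .
\]

\medskip\noindent\textbf{Step 3: the level $\tN$ is not too large.} We prove that
\begin{equation}\label{eq:overshoot}
d_{\tN}\le C(\bar R_N+\sigma^2)\qquad\text{for every }0\le N\le N_{\max}.
\end{equation}
The right side does not involve $x$. We may assume $\tN=\hN>N$. Then $H>0$, since
otherwise \eqref{eq:step1} would prefer the null model. Put
\[
u=T-P_NT,\qquad s=\|u\|,\qquad H'=2C_KH,\qquad\eta^2=C_K\tau H',\qquad D=b_N+\mu,
\]
\[
\mathcal Z=\{z:\|z\|\le s,\ \|z\|_\infty\le H'\},\qquad
\alpha=\sup_{z\in\mathcal Z}|\langle p-f,z\rangle|<\infty .
\]
Note that $u\in\mathcal Z$. Since $T$ minimizes $\Gamma$ on $\V_{\hN}$,
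\begin{equation}\label{eq:foc}
|\langle\P_n,v\rangle-\langle T,v\rangle|\le\frac\tau3\|v\|_\infty,\qquad v\in\V_{\hN}.
\end{equation}
As $|W|\le\tau/4$, it follows that
\begin{equation}\label{eq:test}
|\langle T-f,v\rangle|\le\alpha+\mu s+\eta^2,\qquad v\in\V_{\hN}\cap\mathcal Z .
\end{equation}
Take $v=u$. Since $\langle T,u\rangle=s^2$ and $|\langle f,u\rangle|\le b_Ns$, we get
\[
s^2\le Ds+\alpha+\eta^2=:w^2,\qquad w>0 .
\]

For $z\in\mathcal Z$, the function $v=P_{\hN}(z^2)/(C_KH')$ belongs to
$\V_{\hN}\cap\mathcal Z$. By \eqref{eq:test},
\begin{align*}
\int fz^2&=\langle f-f_{\hN},z^2\rangle+\langle T,z^2\rangle+C_KH'\langle f-T,v\rangle\\
&\le b_NH's+Hs^2+C_KH'(\alpha+\mu s+\eta^2)\le2C_KH'w^2 .
\end{align*}
Inequality \eqref{eq:hellinger} now gives $\alpha\le3\eta w+\eta^2$. Since
$s\le w$ and $\eta\le w$, we obtain $w^2\le(D+5\eta)w$. Hence $s\le D+5\eta$.

On the other hand, \eqref{eq:step1} and \eqref{eq:foc} give
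\[
2\hV_{\hN}-2\hV_N\le\Gamma(P_NT)-\Gamma(T)
\le2\langle\P_n,u\rangle-s^2+\frac{2\tau}3H'\le s^2+2\eta^2 .
\]
With (R2), we conclude that
\[
\sqrt2\,\hV_{\hN}^{1/2}\le\sqrt2\,\hV_N^{1/2}+b_N+\tfrac54\hV_{\hN}^{1/2}+C\sigma+7\eta .
\]
By \eqref{eq:step2}, $7\eta\le10\,C_K\sqrt{\tau H}\le\frac1{10}\hV_{\hN}^{1/2}$.
Since $\sqrt2>\frac54+\frac1{10}$, this proves \eqref{eq:overshoot}.

\medskip\noindent\textbf{Step 4: proof of \eqref{eq:main2}.} Let $U=\|f\|_\infty$.
We need an approximation of $f$ that barely exceeds $U$. Let
$\bar g=\min(\max(f_N,0),U)$ and $g=P_{N+l}\bar g$, with an integer $l\ge0$ to be
chosen. Since $0\le f\le U$, we have $\|\bar g-f\|\le b_N$, and so
$\|g-f\|\le2b_N$.

For the Haar basis, $g=\bar g=f_N$. Otherwise $\varphi$ is uniformly continuous,
and $f_N=\sum_ka_k\varphi(2^N\cdot-k)$ with $|a_k|\le U\|\varphi\|_1$. The
oscillation of $\bar g$ over a distance $2A2^{-N-l}$ is then at most $CU$ times
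that of $\varphi$ over a distance $2A2^{-l}$. By Lemma~\ref{lem:kernel}, there is
$l$ depending only on $\varphi$ and $\eps$ such that
$\|g-\bar g\|_\infty\le\eps U$. In both cases, $-\eps U\le g\le(1+\eps)U$.

Suppose $N+l\le N_{\max}$, and apply \eqref{eq:convex} at the level
$N'=\max(\tN,N+l)$. By \eqref{eq:overshoot}, $D_{N'}^2\le C_\eps(\bar R_N+\sigma^2)$.
Lemma~\ref{lem:drift}(ii) gives
\begin{align*}
\|\widetilde f_x-f\|^2&\le(2+5\eps)U\tau+C_\eps b_N^2+2D_{N'}\|u\|-\frac{\eps}{1+\eps}\|u\|^2\\
&\le(2+5\eps)U\tau+C_\eps(\bar R_N+\sigma^2).
\end{align*}
Finally, $\bar R_N\le R_N+\sigma^2$, $\sigma^2\le U/n$ and
$n\tau\le(1+\eps)x+9/\eps$. Replacing $\eps$ by $\eps/12$ proves
\eqref{eq:main2}. \qed

\medskip\noindent\emph{Proof of the remark on outliers.} Let $E$ be the set of
original samples for which a bound fails after replacement, and suppose
$\P(E)\ge e^{-(x-8m)}$. Repeat the proof of Lemma~\ref{lem:regular} with $x-8m$
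in Proposition~\ref{prop:decomp} and with $\Xi_{9/8}$ in place of $\Xi_{5/4}$.
Then add the change in $\P_n$ to $W$. Its total variation is at most $2m/n$, so
(R1) holds. Each $\hV_j$ changes by at most $C_\varphi d_jm/n$. For $m\le cn$
this gives (R2). Since $m/n\le t$ and $t\rho^2\le2\delta^2$, only the constants
in (R3) and (R4) are affected. Steps 1--4 therefore apply to the modified sample,
which contradicts the definition of $E$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

We use a classical change of measure.

\begin{lem}\label{lem:twopoint}
Let $f\in\L^2(\R)$ be a density. Let $u$ satisfy $\int u=0$ and $|u|\le\eta f$
with $\eta\le1/2$, and put $y=\frac n2\int u^2/f$. Then every estimator satisfies
\[
\max_\pm\,\P_{f\pm u}\bigl(\|\widehat f-(f\pm u)\|\ge\|u\|\bigr)
\ge\tfrac14\exp\bigl(-(1+2\eta)y-4\sqrt y\bigr).
\]
\end{lem}

\begin{proof}
Replacing $u$ by $-u$ if necessary, we may assume that
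$F=\{\langle\widehat f-f,u\rangle\le0\}$ has $\P_f$-probability at least $1/2$. On
$F$ we have $\|\widehat f-f-u\|\ge\|u\|$. For $|z|\le\eta$,
\[
-\ln(1+z)\le-z+(1+2\eta)z^2/2,\qquad\ln^2(1+z)\le2z^2 .
\]
Under $\P_f$, the variable $\ln(d\P_f/d\P_{f+u})$ thus has mean at most
$(1+2\eta)y$ and variance at most $4y$. By Chebyshev's inequality, it is at most
$(1+2\eta)y+4\sqrt y$ on a subset of $F$ of $\P_f$-probability at least $1/4$.
Changing the measure on this subset gives the claim.
\end{proof}

Split a set $S$ into two parts $S_1,S_2$ of equal probability under $f$. Let
$u=\eta f(\mathbf 1_{S_1}-\mathbf 1_{S_2})$ and $f_\pm=f\pm u$. Then
\[
\|u\|^2=\eta^2\int_Sf^2,\qquad y=\frac{n\eta^2}2\int_Sf .
\]
For the first claim, take $\eta=1/20$ and $S$ with $\int_Sf\le x/n$ and
$\int_Sf^2\ge\omega_f(x/n)/2$. Then $y\le x/800$, and the bound of
Lemma~\ref{lem:twopoint} exceeds $e^{-x}$ for $x\ge2$.

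For the second claim, let $\eps\in(0,1)$ and
$S=\{f>(1-\eps)\|f\|_\infty\}$, and choose $\eta$ such that $y=(1-\eps)x$. Then
$\eta\to0$, so the bound exceeds $e^{-x}$ for large $n$. Moreover,
$\|u\|^2\ge2(1-\eps)^2\|f\|_\infty x/n$. Replacing $\eps$ by $\eps/4$ completes
the proof. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

In this proof, constants may depend on $r,q,L,U$.

\medskip\noindent\emph{Upper bounds.} Take $2^N\asymp n^{1/(2r+1)}$. Then
$R_N\le Cn^{-2r/(2r+1)}$ on the class, and $N_{\max}-N\to\infty$. For the finitely
many $n$ with $N>N_{\max}$, use $R_*\le\|f\|^2\le C$. The first upper bound
follows from \eqref{eq:main1} and Lemma~\ref{lem:omega}(iii). The second follows
from \eqref{eq:main2}, by letting $n\to\infty$ and then $\eps\to0$.

\medskip\noindent\emph{Lower bounds.} Let $\chi$ be a $C^\infty$ function with
compact support, with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. For $v>0$, the
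function $\chi_v=v\chi(v\|\chi\|_1\,\cdot)$ is a density equal to $v$ near the
origin. By (S), smooth functions satisfy
$\|Q_jg\|\le C2^{-j\mathcal S}\|g^{(\mathcal S)}\|$ for $j\ge1$. We can therefore
fix a small $v_0\le U/2$ such that $\chi_{v_0}=v_0$ on $[-1,1]$ and
$\|\chi_{v_0}\|_{B^r_{2,q}}\le L/2$. Write $\psi_{j,k}=2^{j/2}\psi(2^j\cdot-k)$.

The term $n^{-2r/(2r+1)}$ comes from the standard construction
\cite[Chapter~2]{Tsybakov}. Take $2^j\asymp n^{1/(2r+1)}$, with $j$ at least a
large constant. Perturb $\chi_{v_0}$ by $c_1n^{-1/2}\sum_k\pm\psi_{j,k}$, using
$\asymp2^j$ wavelets with disjoint supports in $[-1,1]$. For small $c_1$, these
densities belong to the class, and the Kullback divergences between their
$n$-fold products are at most $Cc_1^22^j$. The Varshamov--Gilbert lemma provides
$e^{c2^j}$ of them at mutual squared distances at least $cc_1^22^j/n$. By Fano's
lemma, for small $c_1$, every estimator has squared error at least a constant
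times $2^j/n$ with probability at least $1/4>e^{-2}$ under one of them.

For the term $\Omega(t)$, with $t=x/n$, note that for $i,j\ge0$,
\[
\|Q_j\chi(2^i\cdot)\|\le C2^{-i/2}\min\bigl(2^{(j-i)/2},2^{-(j-i)\mathcal S}\bigr).
\]
Hence $\|\chi(2^i\cdot)\|_{B^r_{2,q}}\le C2^{i(r-1/2)}$ and
$\|\sum_{i=1}^J\chi(2^i\cdot)\|_{B^{1/2}_{2,q}}\le CJ^{1/q}$. With $c_2$ small,
choose an integer $J\ge1$, a function $g$ and a height $v$ as follows:
\[
\begin{array}{llll}
U<\infty\text{ or }r>\frac12:&J=1,&g=0,&v=v_0;\\[3pt]
U=\infty,\ r=\frac12:&2^J\asymp t^{-1/2},&g=c_2J^{-1/q}\sum_{i=1}^J\chi(2^i\cdot),&v=c_2J^{1-1/q};\\[3pt]
U=\infty,\ r<\frac12:&2^J\asymp t^{-2/(2r+1)},&g=v\chi(2^J\cdot),&v=c_22^{J(1/2-r)}.
\end{array}
\]
The density $f=(1-\int g)\chi_{v_0}+g$ has Besov norm at most $3L/4$, and
$f\ge v$ on $[-2^{-J},2^{-J}]$. In each case,
\[
t2^J\le Cv,\qquad2^{2Jr}tv\le C,\qquad tv\asymp\Omega(t).
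\]
Let $u=\sqrt{c_3tv}\,\psi_{j,0}$, where $j-J$ is a constant large enough for $u$
to be supported in that interval. For small $c_3$, we have $|u|\le f/2$, both
densities $f\pm u$ belong to the class, and $y\le c_3x/2$.
Lemma~\ref{lem:twopoint} then gives $\mathcal Q_x(\widehat f)\ge c_3tv$ for every
estimator.

It remains to prove the lower bound with the exact constant. Choose $L_0$ such
that $\|\chi_v\|_{B^r_{2,q}}\le L_0-1$ for all $U/2\le v<U$. Fix such a $v$, a
number $\eps\in(0,1)$, and a wavelet $\psi_{j,0}$ supported where $\chi_v=v$. Put
$u=\sqrt{2(1-\eps)vx/n}\,\psi_{j,0}$. For large $n$, both densities $\chi_v\pm u$
belong to the class. Lemma~\ref{lem:twopoint} applies with $\eta\to0$ and
$y=(1-\eps)x$. It gives $\inf_{\widehat f}\mathcal Q_x(\widehat f)\ge2(1-\eps)vx/n$
for large $n$. Let $v\uparrow U$ and $\eps\downarrow0$. \qed

\subsection{Proof of Theorem~\ref{thm:free}}

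\emph{Part (i).} Choose $a>1$ and $k\ge1$ with $a':=a+4/\sqrt k<\sqrt{1+\lambda}$.
Suppose that the set of samples on which the bound fails has probability at
least $e^{-x}$. Apply Proposition~\ref{prop:decomp} to it with
$\gamma=5+kx/\sqrt n$. Take an outcome for which (a) holds and
$\Xi_a\le C_aB^2\sigma$. By (a),
\[
|W|\le\frac{x}{n(\gamma-1)}+\frac3n\sqrt{\frac{x}{\gamma-1}}\le\frac4{\sqrt{kn}},
\qquad\int\kl(p,f)\le Bt .
\]
Hence $\|P_NW\|\le4\sqrt{C_\varphi d_N/k}$. We have $(p-f)^2\le4Bh\kl(p,f)$ on
$\{f\le h\}$, and $(p-f)^2\le B^2f^2$ elsewhere. Thus $\|p-f\|\le CB\delta$ by
Lemma~\ref{lem:omega}. Altogether,
\begin{equation}\label{eq:alllevels}
\|\widehat f_N-f_N\|\le a'\sqrt{C_\varphi d_N}+C_\lambda B^2\delta\qquad\text{for all }N\ge0 .
\end{equation}

Fix $N$ and write $N'=\hN_\lambda$. If $N'\le N$, then \eqref{eq:oldPCO} gives
$\|\widehat f_N-\widehat f_{N'}\|^2\le(1+\lambda)C_\varphi d_N$. If $N'>N$, it gives
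\[
\sqrt{(1+\lambda)C_\varphi(d_{N'}-d_N)}\le\|\widehat f_{N'}-\widehat f_N\|
\le b_N+\|\widehat f_{N'}-f_{N'}\| .
\]
Since $a'<\sqrt{1+\lambda}$, inequality \eqref{eq:alllevels} then implies
$d_{N'}\le C_\lambda(b_N^2+d_N+B^4\delta^2)$. In both cases, another use of
\eqref{eq:alllevels} yields
\[
\|\widehat f_{N'}-f\|^2\le C_\lambda(b_N^2+d_N+B^4\delta^2).
\]
As $B=e^{5+kx/\sqrt n}$, the stated bound holds for this sample, a contradiction.

\medskip\noindent\emph{Part (ii).} Let $k,l\ge1$ be integers depending only on
$\kappa$ and $\varphi$, to be fixed below, and put $\pi=k/\sqrt n$. Since
$C_\kappa\sqrt n\le n$, we may assume $\pi\le1$. For $1\le j\le N_{\max}-l$ with
$2^j\ge\sqrt n$, define
\[
g=(1-\pi)f^\circ+\pi2^jf^\circ(2^j\cdot).
\]
Then $\|g-f^\circ\|^2=\pi^2(2^j-1)\ge k^2d_j/2$ and $\|g\|_\infty\le2\pi2^j$.

By Lemma~\ref{lem:kernel}, $f^\circ-P_Nf^\circ$ is bounded by a constant, and it
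vanishes at distances greater than $2A2^{-N}$ from $\{0,1\}$. Hence
$\|f^\circ-P_Nf^\circ\|^2\le C2^{-N}$. By scaling, and since $2^{-j}\le d_j$,
\[
R_*(g)+\frac{\|g\|_\infty}{\sqrt n}\le R_{j+l}(g)+2kd_j\le C\bigl(2^{-l}k^2+2^l+k\bigr)d_j .
\]
Choose $l$, and then $k$, so that the right side is at most $k^2d_j/(8\kappa)$.
By the hypothesis and the triangle inequality, the event
$F=\{\|\widehat f-f^\circ\|^2\ge k^2d_j/8\}$ satisfies $\P_g(F)\ge1/2$.

The Kullback divergence between the two laws of the sample is
\[
\mathcal K=n\int g\ln g\le n(\pi+2^{-j})\ln(2\pi2^j)\le2k\sqrt n\,\ln\bigl(2k2^j/\sqrt n\bigr).
\]
By data processing, $\mathcal K\ge\P_g(F)\ln(1/\P_{f^\circ}(F))-\ln2$. Therefore
\[
\P_{f^\circ}(F)\ge\tfrac14\bigl(2k2^j/\sqrt n\bigr)^{-4k\sqrt n}.
\]
Take the largest $j\le N_{\max}-l$ for which the right side is at least $e^{-x}$.
Then
\[
2^j\ge c_\kappa\min\bigl(2^{N_{\max}},\sqrt n\,e^{x/(4k\sqrt n)}\bigr).
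\]
For $C_\kappa$ large enough, this ensures $j\ge1$ and $2^j\ge\sqrt n$. Inserting
the bound on $2^j$ in the definition of $F$ completes the proof. \qed

\begin{thebibliography}{99}\small
\bibitem{Bellec} P.~C. Bellec. Optimal exponential bounds for aggregation of density estimators. \emph{Bernoulli} 23, 2017.
\bibitem{Birge} L. Birg\'e. Model selection for density estimation with $\L_2$-loss. \emph{Probab. Theory Related Fields} 158, 2014.
\bibitem{BM} L. Birg\'e and P. Massart. From model selection to adaptive estimation. In \emph{Festschrift for Lucien Le Cam}. Springer, 1997.
\bibitem{Burkholder} D.~L. Burkholder. Distribution function inequalities for martingales. \emph{Ann. Probab.} 1, 1973.
\bibitem{Catoni} O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48, 2012.
\bibitem{DLLO} L. Devroye, M. Lerasle, G. Lugosi and R.~I. Oliveira. Sub-Gaussian mean estimators. \emph{Ann. Statist.} 44, 2016.
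\bibitem{DKP} I. Diakonikolas, D.~M. Kane and A. Pensia. Outlier robust mean estimation with subgaussian rates via stability. \emph{NeurIPS}, 2020.
\bibitem{HKPT} W. H\"ardle, G. Kerkyacharian, D. Picard and A. Tsybakov. \emph{Wavelets, Approximation, and Statistical Applications}. Springer, 1998.
\bibitem{HNN} V.~H. Hoang, T.~D. Nguyen and T.~M.~N. Nguyen. Adaptive density estimation using projection kernels and penalized comparison to overfitting. arXiv:2509.07800.
\bibitem{LMR} C. Lacour, P. Massart and V. Rivoirard. Estimator selection: a new method with applications to kernel density estimation. \emph{Sankhya A} 79, 2017.
\bibitem{LV} J.~C.~H. Lee and P. Valiant. Optimal sub-Gaussian mean estimation in $\R$. \emph{FOCS}, 2021.
\bibitem{LV2} J.~C.~H. Lee and P. Valiant. Optimal sub-Gaussian mean estimation in very high dimensions. \emph{ITCS}, 2022.
\bibitem{Lerasle} M. Lerasle. Optimal model selection in density estimation. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48, 2012.
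\bibitem{LMRB} M. Lerasle, N. Magalh\~aes and P. Reynaud-Bouret. Optimal kernel selection for density estimation. In \emph{High Dimensional Probability VII}, 2016. arXiv:1511.02112.
\bibitem{LO} M. Lerasle and R.~I. Oliveira. Robust empirical mean estimators. arXiv preprint, 2011.
\bibitem{LM} G. Lugosi and S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. \emph{Ann. Statist.} 47, 2019.
\bibitem{MVS} T. Ma, K.~A. Verchand and R.~J. Samworth. High-probability minimax lower bounds. arXiv preprint, 2024.
\bibitem{Marton} K. Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory} 32, 1986.
\bibitem{Massart} P. Massart. \emph{Concentration Inequalities and Model Selection}. Springer, 2007.
\bibitem{Tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{YL} M. Yuan and Y. Lin. Model selection and estimation in regression with grouped variables. \emph{J. R. Stat. Soc. Ser. B} 68, 2006.
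\end{thebibliography}

\end{document}
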